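# How long does it take to find a tree-sparse principal component?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the spiked Wishart model with a principal component whose $k$ nonzero entries have equal magnitude and form a rooted subtree of a binary tree. Wang, Lou and Pananjady showed that order $k$ samples suffice for estimation in any dimension, while a semidefinite relaxation needs order $k^2$. We determine the cost of computation between these sample sizes. With $n$ samples, signal strength $\lambda$ and a sufficiently deep tree, the optimal running time is
$$\exp\Big\{(c_*+o(1))\frac{k^2}{n\lambda^2}\Big\}$$
up to a factor polynomial in $n$, where $c_*\approx1.54$ is defined through a scalar Gaussian channel. The lower bound counts the variables that must be read, so it applies to all algorithms and needs no hardness conjecture. The matching algorithm uses polynomial memory, handles every shape of support, and attains the error rate of exhaustive search. We also determine how many variables must be read in shallower trees.

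## 1 Introduction

Sparsity makes principal component analysis (PCA) possible when the variables far outnumber the samples (Johnstone and Lu, 2009). Often the variables also form a hierarchy. Wavelet coefficients are the standard example: the large ones tend to form a connected subtree containing the root (Baraniuk et al., 2010).

Wang, Lou and Pananjady (2023), henceforth WLP, studied PCA under this tree-sparse model. At constant signal strength, exhaustive search estimates a component with $k$ nonzero entries from $O(k)$ samples, however large the dimension $d$ is. Their efficient method uses order $k^2\log(d/k^2)$ samples. As evidence that a gap is unavoidable, they showed that a semidefinite program (SDP) fails when $n\asymp d$ and $n\lesssim k^2$, even if the nonzero entries are known to equal $\pm k^{-1/2}$.

The failure of one relaxation does not constrain other algorithms, and it does not say how expensive the problem becomes. Since the sample complexity does not involve $d$, one could even hope to explore the tree from its root in time polynomial in $n$ and $k$. We therefore ask:

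> *What is the least running time, over all algorithms, of tree-sparse PCA with $k\ll n\ll k^2$ samples?*

We answer this question in deep trees, including the constant in the exponent, for the class of signals in WLP's SDP lower bound.

### 1.1 Contributions and organization

Section 2 defines the model and the constant $c_*$. Section 3 contains our main results, stated in terms of $N=k^2/(n\lambda^2)$.

- **A lower bound for all algorithms** (Theorem 1). In a tree of depth at least about $3N+\log_2k$, an algorithm that reads at most $e^{(c_*-\epsilon)N}$ variables has vanishing correlation with the signal.
- **A matching algorithm** (Theorem 2). At any depth, $e^{(c_*+\epsilon)N}$ repetitions of a polynomial-time randomized search attain the error rate of exhaustive search.
- **Shallower trees** (Theorem 3). The lower bound has a version for smaller depths, and it gives the exact exponent of the number of reads there too.

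Section 4 specializes these results to subexponential time, polynomial time and sublinear access. Proofs are in the appendix.

Our lower bound can be superpolynomial in $(n,k,\log d)$, but it never exceeds $d$. It does not rule out algorithms whose time is polynomial in $d$.

### 1.2 Related work

**Time–sample trade-offs in sparse PCA.** Ding et al. (2019) and Holtzman et al. (2020) enumerate small seeds and extend them to the full support. For unstructured sparsity this takes time $\exp\{\widetilde O(k^2/n)\}$, and we borrow the two-stage plan. Evidence for its optimality covers low-degree polynomials (Ding et al., 2019), certain Markov chains (Ben Arous et al., 2020), and sum-of-squares relaxations (Ma and Wigderson, 2015; Potechin and Rajendran, 2022). Reductions cover all polynomial-time algorithms but assume the hardness of planted clique (Berthet and Rigollet, 2013; Brennan and Bresler, 2019). Garg et al. (2026) prove unconditional bounds on streaming memory. To our knowledge, the subexponential trade-off has not previously been established unconditionally for any version of sparse PCA.

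**Search in noisy trees.** Bounding computation by the number of guesses needed to identify a vertex goes back to sequential decoding (Jacobs and Berlekamp, 1967; Arıkan, 1996), and our lower bound uses that idea. Related query bounds are known for trees with noisy advice (Boczkowski et al., 2016) and for the continuous random energy model (Addario-Berry and Maillard, 2020). The latter paper also uses a search with bounded lookahead. Soni and Haupt (2014) study adaptive linear measurements of tree-sparse vectors. In PCA, the evidence carried by a vertex depends on a latent factor that must be learned during the search, and this produces the scale $k^2/n$.

**Rank-one matrix estimation.** We use the mutual information of the spiked Wigner model (Deshpande et al., 2017; Lelarge and Miolane, 2019) and the analysis of approximate message passing (AMP) by Montanari and Venkataramanan (2021). Montanari and Wu (2024) relate very rectangular models to the Wigner model. We prove the simple form of this relation that we need.

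## 2 Problem setting and background

The $d=2^h-1$ variables are the vertices of a complete binary tree with levels $1,\dots,h$. A *rooted subtree* is a connected set of vertices containing the root. Let $\mathcal T^k$ be the family of rooted subtrees with $k\le d$ vertices, and let $\mathcal M$ be the set of vectors supported inside a member of $\mathcal T^k$. The signal $v_*$ belongs to
$$\mathcal V^k=\big\{v\in\{0,\pm k^{-1/2}\}^d:\ \mathrm{supp}(v)\in\mathcal T^k\big\},$$
and we write $T_*$ for its support.

The data matrix $X\in\mathbb R^{n\times d}$ has independent rows with law $\mathcal N(0,\Sigma)$, where $\Sigma=I+\lambda v_*v_*^\top$. Equivalently, its columns are
$$X_i=\sqrt\mu\,\sigma_i\,g+Z_i,\qquad \mu=\lambda/k,\qquad\sigma=\sqrt k\,v_*,\tag{1}$$
where $g,Z_1,\dots,Z_d$ are independent $\mathcal N(0,I_n)$ vectors. The error of a unit vector $v$ is $\mathrm{err}(v)=\|vv^\top-v_*v_*^\top\|_F$. Put
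$$r=\frac{1+\lambda}{\lambda}\sqrt{\frac kn},\qquad N=\frac{k^2}{n\lambda^2}=\frac1{n\mu^2}.$$
Exhaustive search has error $O(r)$ (WLP, Corollary 4).

**Assumption 1.** The parameters $(n,\lambda,h)$ depend on $k$, with $r\to0$ and $N\to\infty$ as $k\to\infty$.

For fixed $\lambda$ this says that $k\ll n\ll k^2$. In general, each of $N/k$, $k/n$ and $\mu N$ is at most $r^2$ and so tends to zero.

### 2.1 Model of computation

An algorithm knows $(n,k,\lambda,h)$ and may be randomized. It obtains data through *reads*: it names any vertex $i$ and receives the column $X_i$. Reads may be adaptive and need not follow the edges of the tree. Each read takes at least one unit of time. In upper bounds we count operations on real numbers, and we treat a leading eigenvector as computable in polynomial time.

An algorithm is *accurate* if $\mathbb P\{\mathrm{err}(\widehat v)\le1/4\}\ge2/3$ for every $v_*\in\mathcal V^k$. Let $\mathsf Q$ and $\mathsf T$ be the least worst-case number of reads and the least worst-case running time of an accurate algorithm. Then $\mathsf Q\le\mathsf T$.

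### 2.2 A scalar channel

For $\gamma\ge0$ and $\zeta\sim\mathcal N(0,1)$, define
$$\ell_\gamma(y)=\log\cosh(\sqrt\gamma\,y)-\frac\gamma2,\qquad \psi(\gamma)=\mathbb E\,\ell_\gamma(\sqrt\gamma+\zeta),\qquad q(\gamma)=\mathbb E\tanh^2(\gamma+\sqrt\gamma\,\zeta).$$
Here $\ell_\gamma$ is the log-likelihood ratio of $\pm\sqrt\gamma+\zeta$, with a uniform sign, against $\zeta$. The function $\psi$ is the corresponding Kullback–Leibler divergence. Our constants are defined by
$$\psi(\gamma_*)=\log2,\qquad c_*=\frac{\gamma_*^2}4,\qquad x_*=\frac{\gamma_*}{q(\gamma_*)}.$$
Numerically, $\gamma_*\approx2.48$, $c_*\approx1.54$ and $x_*\approx2.99$. No proof uses these approximations.

Let $\bar\gamma(x)$ be the largest solution of $\gamma=xq(\gamma)$, and set
$$\Psi(x)=\max_{\gamma\ge0}\Big\{x\psi(\gamma)-\frac{\gamma^2}4\Big\},\qquad H(x)=\int_0^x\big(\log2-\psi(\bar\gamma(y))\big)_+\,dy.$$

**Lemma 1.** *The function $\psi$ increases strictly from $0$ to $\infty$. The function $\bar\gamma$ is continuous, vanishes on $[0,1]$, and increases strictly to $\infty$ on $(1,\infty)$, where it is the only positive solution of $\gamma=xq(\gamma)$. Moreover, $H(x)=x\log2-\Psi(x)$ for $x\le x_*$, and $H(x)=c_*$ for $x\ge x_*$.*

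### 2.3 Notation

We write $X_U$ for the submatrix with columns in $U$, and $\widehat\Sigma=X^\top X/n$. Unmarked norms are Euclidean or operator norms, and $\log$ is the natural logarithm. The letter $C$ denotes universal constants. An $m\times m$ GOE matrix has off-diagonal variance $1/m$ and diagonal variance $2/m$.

## 3 General results

### 3.1 Fundamental limits of computation

**Theorem 1.** *Suppose Assumption 1 holds. Fix $x\in(0,x_*]$ and $\epsilon>0$, and suppose $h\ge xN+\log_2k$. There is a prior on $\mathcal V^k$ under which*
$$\mathbb E\langle\widehat v,v_*\rangle^2\to0$$
*uniformly over all algorithms that make at most $\exp\{(H(x)-\epsilon)N\}$ reads and return a unit vector $\widehat v$. In particular, the exponent is $c_*-\epsilon$ when $x=x_*$.*

The proof is in Section A.1. The hard support consists of a random path of length $xN$, with all remaining vertices placed below its endpoint.

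The integral defining $H$ has the following interpretation. Each level adds $\log2$ nats of uncertainty about the path. Once $yN$ correct columns are known, the next one supplies $\psi(\bar\gamma(y))$ nats of evidence. This evidence is negligible for $y\le1$, because too few columns are known to estimate $g$. It reaches $\log2$ only at $y=x_*$, and by then the accumulated uncertainty is $c_*N$.

### 3.2 A matching algorithm

An algorithm with exponent $c_*$ must extract all of this evidence without enumerating signs. It must also handle supports that contain no long path, where exponentially many candidates can be partly correct. The following lemma addresses the first requirement.

**Lemma 2.** *Suppose Assumption 1 holds, and fix $x>1$ and $\delta\in(0,1)$. There is a deterministic polynomial-time map from $n\times\lfloor xN\rfloor$ matrices to unit vectors $\widehat g\in\mathbb R^n$ with the following property. When it is applied to $X_U$ for a fixed set $U\subseteq T_*$,*
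$$\mathbb P\big\{\mu\langle\widehat g,g\rangle^2\ge(1-\delta)\bar\gamma(x)\big\}\to1,$$
*uniformly in $U$ and $v_*$.*

For the second requirement, we grow a random subtree out of paths of bounded length. A *segment of length $j$ at $w$* is a downward path $p=(p_1,\dots,p_j)$ with $p_1=w$. It *passes the $(\widehat g,\gamma)$-test* if
$$\sum_{t=i+1}^j\ell_\gamma\big(\langle\widehat g,X_{p_t}\rangle\big)\ge(j-i)\psi(\gamma)-j^{2/3}\qquad\text{for all }0\le i<j.\tag{2}$$

The algorithm has parameters $\delta\in(0,1/2)$ and integers $J,L\ge2$. For $s\ge0$, put
$$m_s=\lfloor s\delta N\rfloor,\qquad\gamma_s=(1-\delta)\bar\gamma(s\delta).$$
For a list $U$ of at least $m_s$ vertices, let $\widehat g_s(U)$ be the output of Lemma 2, with $x=s\delta$, on its first $m_s$ columns. If $s\delta\le1$, then $\gamma_s=0$ and we take $\widehat g_s(U)$ to be any fixed unit vector.

**Algorithm 1: Random growth.** Start with an empty list $U$ and a queue containing the root. While $|U|<m_J$, repeat the following steps.

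1. Remove the first vertex $w$ from the queue, and abort if there is none. With probability $1-1/L$, discard $w$ and skip steps 2–4.
2. Let $s$ satisfy $m_s\le|U|<m_{s+1}$. Draw $j$ uniformly from $\{L,\dots,L^2\}$.
3. With probability $1/2$, draw $p$ uniformly from all segments of length $j$ at $w$. Otherwise, draw it uniformly from those that pass the $(\widehat g_s(U),\gamma_s)$-test. Abort if the set in question is empty.
4. Append $p$ to $U$. Append to the queue, in a fixed order, the children of vertices of $p$ that are not in $p$.

Return $U$ and $\widehat g=\widehat g_J(U)$.

For a rooted subtree $R$, let $\Pi_R(y)$ be a nearest point to $y$ among vectors in $\mathcal M$ supported in $R$, rescaled to unit norm. It depends only on $y_R$, and dynamic programming computes it in time polynomial in $k$ and $|R|$ (Cartis and Thompson, 2013). We abort if the nearest point is zero.

**Algorithm 2: Completion.** The input is $(U,\widehat g)$.

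1. Define $y_i=0$ for $i\in U$ and $y_i=\langle\widehat g,X_i\rangle$ otherwise, evaluating these only when needed. Call $i$ *active* if $i\in U$ or $|y_i|\ge4$.
2. Put $b=\lceil\log_2k\rceil$. Let $R$ contain each vertex $w$ such that every $b$ consecutive vertices on the path from the root to $w$ include at least $b/2$ active ones. Construct $R$ by depth-first search, and abort if its size exceeds $k^3$.
3. Compute $v_0=\Pi_R(y)$ and return $v_1=\Pi_R\big((\widehat\Sigma-I)v_0\big)$.

The last step is one iteration of WLP's projected power method, applied to a shifted matrix. A *trial* is Algorithm 1 followed by Algorithm 2.

**Theorem 2.** *Suppose Assumption 1 holds, and fix $\epsilon\in(0,1)$. There are parameters $(\delta,J,L)$, depending only on $\epsilon$, for which the following holds. Run $\lceil e^{(c_*+\epsilon)N}\rceil$ independent trials on the same data, and let $\widehat v$ maximize $v^\top\widehat\Sigma v$ among their outputs. For all large $k$, every depth $h$ and every $v_*\in\mathcal V^k$,*
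$$\mathbb P\{\mathrm{err}(\widehat v)\le Cr\}\ge1-\epsilon.$$
*The running time is $O_\epsilon\big(n^Ce^{(c_*+\epsilon)N}\big)$ and the memory is $O_\epsilon(n^C)$.*

The proof is in Section A.2. Neither resource bound involves $d$.

### 3.3 Reads in shallower trees

When $h<x_*N$, the exponent in Theorem 1 is smaller than $c_*$. As a bound on reads, it is still sharp.

**Theorem 3.** *Suppose Assumption 1 holds and $\log k=o(N)$. Fix $x,\epsilon>0$ and suppose $h\le xN$. There is an algorithm that makes at most $\exp\{(H(x)+\epsilon)N\}$ reads and satisfies $\mathrm{err}(\widehat v)\to0$ in probability, uniformly over $\mathcal V^k$.*

This algorithm, given in Section A.3, ends with an exhaustive search. We make no claim about its running time.

## 4 End-to-end analysis for specific regimes

### 4.1 Subexponential time

**Corollary 1.** *Fix $\lambda>0$ and $\alpha\in(1,2)$. If $n=\lceil k^\alpha\rceil$ and $h\ge x_*N+\log_2k$, then both $\mathsf Q$ and $\mathsf T$ equal*
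$$\exp\big\{(c_*+o(1))\,k^{2-\alpha}/\lambda^2\big\}.$$

In this range, doubling the sample size replaces the optimal running time by its square root, to first order in the exponent. The required dimension is about $k\,2^{x_*N}$, or roughly $\mathsf T^{1.35}$.

### 4.2 Polynomial time

**Corollary 2.** *Fix $\lambda,a>0$ and let $n=\lceil k^2/(a\lambda^2\log k)\rceil$. For all large $k$ and every depth, $\mathsf T\le k^{c_*a+C}$. If $h\ge x_*a\log k+\log_2k$, then $\mathsf T\ge k^{c_*a-o(1)}$.*

The depth condition here allows $d$ to be polynomial in $k$. For $h\ge k$, it follows that time polynomial in $n$ and $k$ is achievable if and only if $n=\Omega(k^2/\log k)$. On $\mathcal V^k$, this improves the sample size $k^2\log(d/k^2)$ of WLP. It also shows that their SDP lower bound does not extend to all polynomial-time algorithms in the window $k^2/\log k\lesssim n\ll k^2$.

### 4.3 Sublinear access

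**Corollary 3.** *Suppose Assumption 1 holds, $\log k=o(N)$, and $h/N\to x\in(0,\infty)$. Then*
$$\mathsf Q=d^{\,H(x)/(x\log2)+o(1)}.$$
*The limiting exponent equals one if and only if $x\le1$.*

Thus $n\lambda^2=k^2/\log_2d$ is the sharp threshold for estimation from a polynomially small fraction of the variables.

## 5 Discussion

For tree-sparse signals with equal magnitudes, the trade-off $\log\mathsf T\asymp k^2/(n\lambda^2)$ holds in deep trees without any complexity assumption, up to a polynomial factor in $\mathsf T$. To first order in the exponent, no support is harder than one that begins with a long path.

Two questions remain. The first is the optimal time when $h<x_*N$, where counting reads may no longer suffice. The second is whether $c_*$ is still the right constant when magnitudes are only required to decrease away from the root. Some restriction on magnitudes is necessary. If $h\le k$, then $\mathcal M$ contains the indicator of every leaf, and locating a random leaf takes $\Omega(d)$ reads at any sample size.

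## References

- L. Addario-Berry and P. Maillard (2020). The algorithmic hardness threshold for continuous random energy models. *Math. Stat. Learn.* 2.
- E. Arıkan (1996). An inequality on guessing and its application to sequential decoding. *IEEE Trans. Inf. Theory* 42.
- Z. D. Bai and Y. Q. Yin (1988). Convergence to the semicircle law. *Ann. Probab.* 16.
- R. Baraniuk, V. Cevher, M. Duarte and C. Hegde (2010). Model-based compressive sensing. *IEEE Trans. Inf. Theory* 56.
- G. Ben Arous, A. Wein and I. Zadik (2020). Free energy wells and overlap gap property in sparse PCA. *COLT*.
- Q. Berthet and P. Rigollet (2013). Complexity theoretic lower bounds for sparse principal component detection. *COLT*.
- L. Boczkowski, U. Feige, A. Korman and Y. Rodeh (2016). Searching trees with permanently noisy advice: walking and query algorithms. arXiv:1611.01403.
- M. Brennan and G. Bresler (2019). Optimal average-case reductions to sparse PCA: from weak assumptions to strong hardness. *COLT*.
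- C. Cartis and A. Thompson (2013). An exact tree projection algorithm for wavelets. *IEEE Signal Process. Lett.* 20.
- K. Davidson and S. Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I.
- Y. Deshpande, E. Abbe and A. Montanari (2017). Asymptotic mutual information for the balanced binary stochastic block model. *Inf. Inference* 6.
- Y. Ding, D. Kunisky, A. Wein and A. Bandeira (2019). Subexponential-time algorithms for sparse PCA. arXiv:1907.11635.
- O. Feng, R. Venkataramanan, C. Rush and R. Samworth (2022). A unifying tutorial on approximate message passing. *Found. Trends Mach. Learn.* 15.
- D. Féral and S. Péché (2007). The largest eigenvalue of rank one deformation of large Wigner matrices. *Comm. Math. Phys.* 272.
- S. Garg, J. Hastings, C. Pabbaraju and V. Sharan (2026). A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.
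- D. Guo, S. Shamai and S. Verdú (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory* 51.
- G. Holtzman, A. Soffer and D. Vilenchik (2020). A greedy anytime algorithm for sparse PCA. *COLT*.
- I. Jacobs and E. Berlekamp (1967). A lower bound to the distribution of computation for sequential decoding. *IEEE Trans. Inf. Theory* 13.
- I. Johnstone and A. Lu (2009). On consistency and sparsity for principal components analysis in high dimensions. *J. Amer. Statist. Assoc.* 104.
- M. Lelarge and L. Miolane (2019). Fundamental limits of symmetric low-rank matrix estimation. *Probab. Theory Related Fields* 173.
- T. Ma and A. Wigderson (2015). Sum-of-squares lower bounds for sparse PCA. *NeurIPS*.
- A. Montanari and R. Venkataramanan (2021). Estimation of low-rank matrices via approximate message passing. *Ann. Statist.* 49.
- A. Montanari and Y. Wu (2024). Fundamental limits of low-rank matrix estimation with diverging aspect ratios. *Ann. Statist.* 52.
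- A. Potechin and G. Rajendran (2022). Sub-exponential time sum-of-squares lower bounds for principal components analysis. *NeurIPS*.
- A. Soni and J. Haupt (2014). On the fundamental limits of recovering tree sparse vectors from noisy linear measurements. *IEEE Trans. Inf. Theory* 60.
- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- G. Wang, M. Lou and A. Pananjady (2023). Do algorithms and barriers for sparse principal component analysis extend to other structured settings? arXiv:2307.13535.

## A Appendix

We prove the theorems and corollaries first. All lemmas are proved in Section A.5.

### A.1 Proof of Theorem 1

For $\tau\in\{\pm1\}^m$, let $\Lambda_\tau$ be the density of $\mathcal N(0,I_m+\mu\tau\tau^\top)^{\otimes n}$ relative to $\mathcal N(0,I_m)^{\otimes n}$. Put $\Lambda=2^{-m}\sum_\tau\Lambda_\tau$.

**Lemma 3.** *Fix $x>0$. Let $U\subseteq T_*$ be a fixed set of size $m=\lfloor xN\rfloor$, with independent uniform signs $\sigma_U$. Under Assumption 1, $N^{-1}\log\Lambda(X_U)\to\Psi(x)$ in probability.*

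**The prior.** Let $m=\lfloor xN\rfloor$, which is $o(k)$. Choose $u$ uniformly among the $2^{m-1}$ vertices at level $m$. Let $P_u$ be the path from the root to $u$, and let $K_u$ consist of the first $k-m$ proper descendants of $u$ in breadth-first order. These exist because $h-m\ge\log_2k$. Set $T_*=P_u\cup K_u$ and choose independent uniform signs.

**Removing the signal below $u$.** Obtain $X'$ from (1) by replacing $X_i$ with $Z_i$ for all $i\in K_u$. Given $u$, the density of $X'$ relative to the pure-noise law $\mathbb P_0$ is $\Lambda(X'_{P_u})$.

Fix the random seed of an algorithm that makes at most $Q=e^{(H(x)-\epsilon)N}$ reads. Let $\mathcal U(X')$ be the set of vertices at level $m$ that have a descendant read on input $X'$. Then $|\mathcal U(X')|\le Q$. If $u\notin\mathcal U(X')$, the runs on $X$ and $X'$ coincide, by induction on the reads.

**The probability of finding $u$.** Put $\theta=(\Psi(x)+\epsilon/2)N$. Changing measure on the event $\{\Lambda(X'_{P_u})\le e^\theta\}$ gives
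$$\mathbb P\{u\in\mathcal U(X')\}\le\mathbb P\{\Lambda(X'_{P_u})>e^\theta\}+2^{1-m}e^\theta\sum_{w\text{ at level }m}\mathbb P_0\{w\in\mathcal U\}.$$
The first term tends to zero by Lemma 3. The sum is at most $Q$, so by Lemma 1 the second term is at most $4e^{-\epsilon N/2}$.

**The correlation.** Let $\widehat v'$ be the output on $X'$. Given $u$, the signs on $K_u$ are independent of $(X',\sigma_{P_u})$. Hence $\mathbb E\langle\widehat v',v_*\rangle^2\le(m+1)/k$, and
$$\mathbb E\langle\widehat v,v_*\rangle^2\le\frac{m+1}k+\mathbb P\{u\in\mathcal U(X')\}\to0.$$
None of these bounds depends on the algorithm. ∎

### A.2 Proof of Theorem 2

We need three lemmas.

**Lemma 4.** *Let $p$ be a fixed segment of length $j$, and let the unit vector $\widehat g$ be a function of columns outside $p$. Condition on those columns and on $g$.*

*(a) If $p\subseteq T_*$ and $\mu\langle\widehat g,g\rangle^2\ge\gamma$, then $p$ fails the $(\widehat g,\gamma)$-test with probability at most $\gamma j^{-1/3}$.*

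*(b) If the last $f$ vertices of $p$ lie outside $T_*$, then $p$ passes with probability at most $\exp\{j^{2/3}-f\psi(\gamma)\}$.*

Say that Algorithm 2 *succeeds* if it constructs $R\supseteq T_*$ and $v_0$ with $|\langle v_0,v_*\rangle|\ge1/2$. Put $\Gamma_0=2\cdot10^4$.

**Lemma 5.** *Let $U\subseteq T_*$ be fixed with $|U|\le k/2$, and let $\widehat g$ be a function of $X_U$. Given any $(g,X_U)$ with $\mu\langle\widehat g,g\rangle^2\ge\Gamma_0$, Algorithm 2 succeeds with probability at least $1-C/k$.*

**Lemma 6.** *Under Assumption 1, for large $k$, the following statements hold simultaneously with probability at least $1-2e^{-k}$.*

*(a) Every successful run of Algorithm 2 returns $v_1$ with $\mathrm{err}(v_1)\le Cr$.*

*(b) Any unit vectors $v,v'\in\mathcal M$ with $v^\top\widehat\Sigma v\ge v'^\top\widehat\Sigma v'$ satisfy $\mathrm{err}(v)\le\mathrm{err}(v')+Cr$.*

By Lemma 6, it suffices to show that some trial succeeds. We compare Algorithm 1 with a process that knows $T_*$ and ignores the data.

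**Step 1: Parameters.** Put
$$\kappa_s=(\log2-\psi(\gamma_s))_+,\qquad H_\delta(x)=\delta\sum_{0\le s\le x/\delta}\kappa_s.$$
By Lemma 1, $\kappa_s$ vanishes once $s\delta$ exceeds a universal constant. Bounded convergence therefore gives
$$\lim_{\delta\to0}H_\delta(x)=H(x)\qquad\text{for all }x\in(0,\infty].\tag{3}$$
Choose $\delta$ with $H_\delta(\infty)\le c_*+\epsilon/4$, and then $J$ with $\gamma_J\ge\Gamma_0$. We choose the constant $L$ in Step 4. Put $M=m_J+L^2$, so that $M/N\to J\delta$ and $M=o(k)$. The list $U$ always has fewer than $M$ vertices.

**Step 2: A guided process.** Let $a_i(w)$ be the number of segments of length $i$ at $w$ contained in $T_*$, with $a_0(w)=1$. Call $w$ *deep* if $a_{L^2}(w)\ge1$.

For a deep $w$, let $i^\circ$ maximize $a_i(w)$ over $0\le i\le L^2$. Set $j(w)=i^\circ$ if $i^\circ\ge L$, and $j(w)=L^2$ otherwise. In the second case the maximum is at most $2^L$. In both cases, $j=j(w)$ satisfies
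$$\max_{i\le j}a_i(w)\le2^{j/L}a_j(w).\tag{4}$$

The guided process handles its list and queue as Algorithm 1 does. It discards $w$ exactly when $w$ is not deep. Otherwise it appends a uniformly random segment of length $j(w)$ at $w$ contained in $T_*$. Let $\omega$ be its sequence of decisions, and let $\nu$ be the law of $\omega$. This sequence is independent of $(g,X)$.

For large $k$, the guided process never aborts. Indeed, the complement of $U$ consists of at most $|U|+1$ subtrees, and the top vertex of each is either queued or discarded. The subtree at a discarded vertex contains fewer than $2^{L^2}$ vertices of $T_*$. An empty queue would thus imply $k\le M(1+2^{L^2})$, contradicting $M=o(k)$. This count also shows that there are at most $M$ discards.

**Step 3: Comparing the two processes.** Index the appended segments by $t$. Write $w_t$, $j_t$ and $s_t$ for the starting vertex, the length and the value of $s$ at that step. Then $j_t\ge L$ and $\sum_tj_t\le M$.

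Let $S_t$ be the number of segments of length $j_t$ at $w_t$ that pass the test used at that step. Put $B_t=S_t$ if the appended segment passes, and $B_t=2^{j_t}$ otherwise. Let $\pi_X(\omega)$ be the probability, given $X$, that Algorithm 1 makes the decisions $\omega$. Then
$$\nu(\omega)=\prod_t\frac1{a_{j_t}(w_t)},\qquad\pi_X(\omega)\ge\Big(1-\frac1L\Big)^M\prod_t\frac1{2L^3B_t}.$$
Define
$$\Delta_t=\Big(\log\frac{B_t}{a_{j_t}(w_t)}-j_t\kappa_{s_t}\Big)_+.$$
The segments with $s_t=s$ have total length at most $\delta N+1+L^2$. Consequently,
$$\log\frac{\nu(\omega)}{\pi_X(\omega)}\le H_\delta(\infty)N+\frac ML\big(2+\log(2L^3)\big)+\sum_t\Delta_t+O_\epsilon(1).\tag{5}$$

**Step 4: Bounding the excess.** Let $\mathcal A_s$ be the event $\mu\langle\widehat g_s(U),g\rangle^2\ge\gamma_s$, and let $\mathcal A=\bigcap_{s\le J}\mathcal A_s$. Given $\omega$, the list is a fixed subset of $T_*$. Lemma 2 therefore gives $\mathbb P(\mathcal A\mid\omega)\to1$ uniformly.

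Fix $t$ and abbreviate $(w,j,s)=(w_t,j_t,s_t)$. Condition on $\omega$, on $g$, and on the columns in the list before step $t$, and suppose $\mathcal A_s$ holds. This list is disjoint from the subtree at $w$, so Lemma 4 applies to every segment at $w$.

Each segment consists of an initial part in $T_*$ followed by vertices outside $T_*$. At most $a_i(w)2^{j-i}$ segments have an initial part of length $i$. By Lemma 4(b) and (4),
$$\mathbb ES_t\le\sum_{i=0}^ja_i(w)\,2^{j-i}e^{j^{2/3}-(j-i)\psi(\gamma_s)}\le(j+1)\,2^{j/L}e^{j^{2/3}}a_j(w)\,e^{j\kappa_s}.$$

If the appended segment passes, then $\Delta_t\le\log\big(1+S_te^{-j\kappa_s}/a_j(w)\big)$, to which we apply Jensen's inequality. If it fails, then $\Delta_t\le j$, and Lemma 4(a) bounds the probability of failure by $\gamma_Jj^{-1/3}$. Since $\log(2j+2)\le2j^{2/3}$ and $j\ge L$, we obtain
$$\mathbb E[\Delta_t\mathbf 1_{\mathcal A}\mid\omega]\le\log(2j+2)+\frac jL+(1+\gamma_J)j^{2/3}\le(4+\gamma_J)L^{-1/3}j.$$

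Choose $L$ so that, for all large $k$,
$$\frac ML\big(2+\log(2L^3)\big)\le\frac{\epsilon N}{16},\qquad(4+\gamma_J)L^{-1/3}M\le\frac{\epsilon^2N}{64}.$$
Summing over $t$ and applying Markov's inequality gives $\sum_t\Delta_t\le\epsilon N/8$ with probability at least $1-\epsilon/8-o(1)$. This uses no independence between steps. On this event, (5) is at most $(c_*+\epsilon/2)N$ for large $k$.

**Step 5: Repetition.** Call $(\omega,X)$ *good* if $\log(\nu(\omega)/\pi_X(\omega))\le(c_*+\epsilon/2)N$ and Algorithm 2 succeeds on the resulting input. By Step 4 and Lemma 5, the pair is good with probability at least $1-\epsilon/4$ for large $k$.

Hence, with probability at least $1-\epsilon/2$ over $X$, the good $\omega$ have $\nu$-measure at least $1/2$. For such $X$, one trial succeeds with probability at least
$$\sum_{\omega\text{ good}}\pi_X(\omega)\ge\tfrac12e^{-(c_*+\epsilon/2)N}.$$
All trials then fail with probability at most $\exp(-e^{\epsilon N/2}/2)=o(1)$. Together with Lemma 6, this proves the error bound.

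Finally, Algorithm 1 takes at most $2M$ steps, examines $O_\epsilon(1)$ segments in each, and uses Lemma 2 at most $J$ times. Algorithm 2 reads $O(k^3)$ columns. Since $N\le k\le n$ for large $k$, a trial takes time and memory $O_\epsilon(n^C)$. Only the best output needs to be stored between trials. ∎

### A.3 Proof of Theorem 3

**The search.** Use the quantities $m_s,\gamma_s,\kappa_s$ above, with $\delta$ to be chosen. Let $P_u$ be the path from the root to $u$, in that order. Its $s$-th *block* consists of levels $m_s+1,\dots,m_{s+1}$.

Call a vertex $u$ at level $m_s$ *kept* if, for every $t<s$, the $t$-th block of $P_u$ passes the $(\widehat g_t(P_u),\gamma_t)$-test. Read the first $m_1$ levels. Then, for $s=1,2,\dots$, read the descendants of each kept vertex at level $m_s$, down to level $\min\{m_{s+1},h\}$. Let $R$ be the set of vertices read.

A given vertex of $T_*$ belongs to $R$ provided that at most $x/\delta+1$ specified blocks, all inside $T_*$, pass their tests. By Lemmas 2 and 4(a), this has probability $1-o(1)$ uniformly. Thus $\mathbb E|T_*\setminus R|=o(k)$.

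**The number of reads.** For $u$ at level $m_s$, let $s'\le s$ be the largest index such that the first $m_{s'}$ vertices of $P_u$ lie in $T_*$. At most $k\,2^{m_s-m_{s'}}$ vertices $u$ have a given value of $s'$, and their blocks $s'+1,\dots,s-1$ lie outside $T_*$.

Put $j_t=m_{t+1}-m_t\le\delta N+1$, and apply Lemma 4(b) successively to these blocks. The expected number of kept vertices at level $m_s$ is at most
$$(s+1)\,k\,2^{\delta N+1}\exp\Big\{\sum_{t<s}\big(j_t\kappa_t+j_t^{2/3}\big)\Big\}.$$
Each kept vertex causes at most $2^{\delta N+2}$ reads. Since $\log k=o(N)$,
$$\mathbb E|R|\le\exp\{(H_\delta(x)+2\delta\log2+o(1))N\}.$$
By (3), this is at most $e^{(H(x)+\epsilon/2)N}$ for small $\delta$ and large $k$. We stop the search if it would exceed $e^{(H(x)+\epsilon)N}$ reads, which happens with probability $o(1)$.

**The estimator.** Let $\widehat v$ maximize $v^\top\widehat\Sigma v$ over unit vectors in $\mathcal M$ supported in $R$. The normalized restriction $v'$ of $v_*$ to $R$ is feasible, and $\mathrm{err}(v')^2=2|T_*\setminus R|/k\to0$ in probability. Lemma 6(b) completes the proof. ∎

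### A.4 Proofs of the corollaries

An accurate algorithm satisfies $\mathbb E\langle\widehat v,v_*\rangle^2\ge1/2$ under every prior. Theorems 1 and 2 therefore give, for every fixed $\epsilon\in(0,1/3)$ and large $k$,
$$e^{(c_*-\epsilon)N}\le\mathsf Q\le\mathsf T\le O_\epsilon\big(n^Ce^{(c_*+\epsilon)N}\big).$$
The first inequality requires $h\ge x_*N+\log_2k$. Substituting the values of $n$ proves Corollaries 1 and 2. The characterization after Corollary 2 follows because $a$ is arbitrary and extra samples can be ignored.

For Corollary 3, apply Theorem 1 at $\min\{x-\eta,x_*\}$ and Theorem 3 at $x+\eta$. Let $\eta,\epsilon\to0$, using the continuity of $H$ and $\log d=(x\log2+o(1))N$. By Lemma 1, $H(x)=x\log2$ exactly when $x\le1$. ∎

### A.5 Proofs of the lemmas

**Proof of Lemma 1.** Let $V$ have the hyperbolic secant law, whose characteristic function is $\mathrm{sech}$ and whose variance is one. A Gaussian change of measure gives
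$$1-q(\gamma)=e^{-\gamma/2}\,\mathbb E\,\mathrm{sech}(\sqrt\gamma\,\zeta)=\mathbb E\,e^{-\gamma(1+V^2)/2}.$$
Thus $q$ is strictly increasing and strictly concave, with $q(0)=0$, $q'(0)=1$ and $q(\infty)=1$. The ratio $\gamma/q(\gamma)$ therefore increases continuously from $1$ to $\infty$, which proves the claims about $\bar\gamma$.

The I-MMSE identity (Guo et al., 2005) gives $\psi'=q/2$, which proves the claim about $\psi$. It also shows that the maximum defining $\Psi(x)$ is attained only at $\bar\gamma(x)$. Hence $\Psi'(x)=\psi(\bar\gamma(x))$. Since $\bar\gamma(x_*)=\gamma_*$, integration gives the formula for $H$, with
$$H(x_*)=x_*\log2-x_*\psi(\gamma_*)+\gamma_*^2/4=c_*.\qquad∎$$

Lemmas 2 and 3 both rest on the following coupling. In the next three proofs, $\sigma$ and $Z$ are restricted to $U$, and $m=|U|=\lfloor xN\rfloor$.

**Lemma 7.** *Let $A=(X_U^\top X_U-nI)/\sqrt{nm}$. Under Assumption 1, there is a coupling with a GOE matrix $G$, independent of $\sigma$, such that*
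$$\|A-\widetilde A\|\to0\ \text{ in probability},\qquad\text{where }\ \widetilde A=\frac{\sqrt x}m\sigma\sigma^\top+G.$$

**Proof.** Put $G_0=(Z^\top Z-nI)/\sqrt{nm}$. By (1),
$$A=\frac{\|g\|^2}n\sqrt{\frac mN}\,\frac{\sigma\sigma^\top}m+\sqrt{\frac\mu{nm}}\big(\sigma g^\top Z+Z^\top g\sigma^\top\big)+G_0.$$
The first term differs from $\sqrt x\,\sigma\sigma^\top/m$ by $o_P(1)$ in norm. Since $\|Z^\top g\|=O_P(\sqrt{nm})$, the second has norm $O_P(\sqrt{\mu m})=o_P(1)$.

Both $m$ and $n/m$ tend to infinity. The empirical spectrum of $G_0$ thus converges to the semicircle law on $[-2,2]$ (Bai and Yin, 1988). The singular values of $Z$ lie within $\sqrt m+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001), so $\|G_0\|\le2+o_P(1)$.

A GOE matrix has the same two properties. The semicircle quantile function is continuous on $[0,1]$, so the ordered eigenvalues of $G_0$ and of an independent GOE matrix differ uniformly by $o_P(1)$. Both ensembles are orthogonally invariant. Giving them the same Haar-distributed eigenvectors yields $\|G_0-G\|=o_P(1)$. ∎

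**Proof of Lemma 3.** Put $Y_{ij}=\sqrt m\,\widetilde A_{ij}$ for $i<j$. These are the values $\sqrt{x/m}\,\sigma_i\sigma_j$ observed in independent standard Gaussian noise. For uniform signs, Theorem 1 of Lelarge and Miolane (2019) states that the mutual information satisfies
$$\frac{I(\sigma;Y)}m\to\frac x4-\sup_{\gamma\ge0}\Big\{\psi(\gamma)-\frac{\gamma^2}{4x}\Big\}=\frac x4-\frac{\Psi(x)}x.$$
The log-likelihood ratio of $Y$ against pure noise is
$$F=\log\Big(2^{-m}\sum_\tau\exp\Big\{\frac{\sqrt x}2\big(\tau^\top\widetilde A\tau-\mathrm{tr}\,\widetilde A\big)-\frac{x(m-1)}4\Big\}\Big).$$
We have $\mathbb EF=x(m-1)/4-I(\sigma;Y)$, and the Gaussian Poincaré inequality gives $\mathrm{Var}(F)\le xm/2$. Hence $F/N\to\Psi(x)$ in probability.

For the Wishart model, direct calculation gives
$$\log\Lambda_\tau(X_U)=\frac{\mu\sqrt{nm}}{2(1+\mu m)}\,\tau^\top A\tau+\frac n2\Big(\frac{\mu m}{1+\mu m}-\log(1+\mu m)\Big).$$
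Here $\mu m\to0$ and $\mu\sqrt{nm}\to\sqrt x$, so the last term is $-xm/4+o(m)$. We also have $\|\widetilde A\|=O_P(1)$ and $\mathrm{tr}\,\widetilde A=O_P(1)$. By Lemma 7, $\log\Lambda_\tau(X_U)$ differs from the corresponding exponent in $F$ by $o_P(m)$, uniformly in $\tau$. Thus $\log\Lambda(X_U)=F+o_P(N)$. ∎

**Proof of Lemma 2.** Let $\varphi$ be a leading unit eigenvector of $A$, and let $f=\sqrt x\tanh$ act entrywise. Run the AMP iteration
$$y^0=\sqrt{mx(x-1)}\,\varphi,\qquad y^{t+1}=Af(y^t)-\Big(\frac1m\sum_if'(y_i^t)\Big)f(y^{t-1}),$$
where $f(y^{-1})$ means $y^0/\sqrt x$. After a fixed number $t$ of steps, return
$$\widehat g=\frac{X_Uz}{\|X_Uz\|},\qquad\text{where }z=\frac{f(y^t)}{\|f(y^t)\|}.$$
Changing the signs of columns leaves $\widehat g$ unchanged up to sign. We may therefore assume that $\sigma$ has asymptotically equal numbers of each sign. This invariance also gives the claimed uniformity.

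For the same iteration run on $\widetilde A$, Theorem 2 of Montanari and Venkataramanan (2021) gives the following; see also Feng et al. (2022, Section 3). For each fixed $t$, the quantities $\|f(y^t)\|^2/m$ and $\langle z,\sigma\rangle^2/m$ converge almost surely to positive constants. As $t\to\infty$, the second constant tends to $\gamma/x$, where $\gamma$ is the smallest positive solution of $\gamma=xq(\gamma)$. By Lemma 1, that solution is $\bar\gamma(x)$. Fix $t$ so that the second constant exceeds $(1-\delta/2)\bar\gamma(x)/x$.

We transfer this to $A$. The top eigenvalue of $\widetilde A$ tends to $\sqrt x+1/\sqrt x>2$ (Féral and Péché, 2007), and the second is at most $2+o_P(1)$ by interlacing. By Lemma 7 and the Davis–Kahan theorem, the two initial vectors differ by $o_P(\sqrt m)$, up to sign. Since $f$ and $f'$ are bounded and Lipschitz, induction gives the same bound for the iterates at time $t$. Thus the iteration on $A$ satisfies $\langle z,\sigma\rangle^2/N\ge(1-\delta/2)\bar\gamma(x)$ with probability tending to one.

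Finally, $\|X_Uz\|^2=n+\sqrt{nm}\,z^\top Az=n(1+o_P(1))$. Hence
$$\sqrt\mu\,|\langle\widehat g,g\rangle|\ge\frac{\mu\|g\|^2|\langle z,\sigma\rangle|-\sqrt\mu\,\|Z^\top g\|}{\|X_Uz\|}=\frac{|\langle z,\sigma\rangle|}{\sqrt N}-o_P(1).\qquad∎$$

**Proof of Lemma 4.** Under the conditioning, the scores $\langle\widehat g,X_{p_t}\rangle$ are independent Gaussians with variance one and means $\sqrt\mu\,\sigma_{p_t}\langle\widehat g,g\rangle$.

For (a), the function $\ell_\gamma$ is even, convex and $\sqrt\gamma$-Lipschitz. Each summand in (2) therefore has mean at least $\psi(\gamma)$ and variance at most $\gamma$. Kolmogorov's maximal inequality, applied from the end of the segment, bounds the failure probability by $\gamma j/j^{4/3}$.

For (b), each of the last $f$ summands has exponential moment $\mathbb Ee^{\ell_\gamma(\zeta)}=1$. Apply Markov's inequality to the exponential of their sum. ∎

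**A projection inequality.** Let $\mathcal F$ be the family of unions of two members of $\mathcal T^k$. The Catalan bound $|\mathcal T^k|\le4^k$ gives $|\mathcal F|\le16^k$. If $0\ne\theta\in\mathcal M$ is supported in $R$, then
$$\Big\|\Pi_R(\theta+e)-\frac\theta{\|\theta\|}\Big\|\le\frac4{\|\theta\|}\max_{F\in\mathcal F}\|e_F\|,\tag{6}$$
whenever the right side is less than $2$. Indeed, the unnormalized projection $\theta'$ satisfies $\|\theta'-\theta\|^2\le2\langle e,\theta'-\theta\rangle$. So $\|\theta'-\theta\|\le2\max_F\|e_F\|<\|\theta\|$, and normalization multiplies this distance by at most $2/\|\theta\|$.

**Proof of Lemma 5.** Put $\Gamma=\mu\langle\widehat g,g\rangle^2$, and assume without loss of generality that $\langle\widehat g,g\rangle>0$. For $i\notin U$ we have $y_i=\sqrt\Gamma\,\sigma_i+\zeta_i$, with independent standard Gaussians $\zeta_i$.

Call a vertex *misclassified* if it is inactive and in $T_*$, or active and outside $T_*$. These events are independent, and each has probability at most $2^{-6}$. Among $b$ given vertices, at least half are misclassified with probability at most $2^b2^{-3b}=4^{-b}\le k^{-2}$. The set $T_*$ contains at most $k$ segments of length $b$, so $T_*\subseteq R$ with probability at least $1-1/k$.

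At most $(k+1)2^{t-1}$ vertices lie at distance $t\ge1$ from $T_*$. Each belongs to $R$ with probability at most $4^{-b\lfloor t/b\rfloor}$. Summing gives $\mathbb E|R|\le k+(k+1)2^b\le5k^2$. Thus $|R|\le k^3$ with probability at least $1-5/k$.

Write $y=\theta+e$, where $\theta$ equals $\sqrt\Gamma\,\sigma$ outside $U$ and zero on $U$. Then $\|\theta\|\ge\sqrt{\Gamma k/2}$ and $\langle\theta/\|\theta\|,v_*\rangle\ge1/\sqrt2$. By Gaussian concentration, $\max_F\|e_F\|\le5\sqrt k$ with probability at least $1-16^ke^{-9k/2}$. On these events, (6) gives
$$\big\|v_0-\theta/\|\theta\|\big\|\le20\sqrt{2/\Gamma_0}=1/5,$$
and so $\langle v_0,v_*\rangle\ge1/2$. ∎

**Proof of Lemma 6.** Let $W=\widehat\Sigma-\Sigma$ and $\rho=\max_{F\in\mathcal F}\|W_{F\times F}\|$. For each $F$, covariance concentration (Vershynin, 2018, Exercise 4.7.3) gives $\|W_{F\times F}\|\le C(1+\lambda)\sqrt{k/n}$ with probability at least $1-2e^{-4k}$, since $k\le n$. A union bound gives $\rho\le C\lambda r$ with probability at least $1-2e^{-k}$. We work on this event.

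For (a), write $(\widehat\Sigma-I)v_0=\lambda\langle v_0,v_*\rangle v_*+Wv_0$. We have $\|(Wv_0)_T\|\le\rho$ for every $T\in\mathcal T^k$, so $\|(Wv_0)_F\|\le\sqrt2\rho$ for every $F\in\mathcal F$. By (6), $v_1$ lies within $8\sqrt2\rho/\lambda$ of $v_*$ or $-v_*$. Hence $\mathrm{err}(v_1)\le16\rho/\lambda$.

For (b), we use the curvature argument from the proof of WLP's Theorem 1(a). For a unit vector $v\in\mathcal M$, the matrix $v_*v_*^\top-vv^\top$ has rank at most two and is supported on $F\times F$ for some $F\in\mathcal F$. Therefore
$$\Big|v_*^\top\widehat\Sigma v_*-v^\top\widehat\Sigma v-\frac\lambda2\mathrm{err}(v)^2\Big|\le\sqrt2\,\rho\,\mathrm{err}(v).$$
Applying this to $v$ and $v'$ gives
$$\frac\lambda2\big(\mathrm{err}(v)^2-\mathrm{err}(v')^2\big)\le\sqrt2\,\rho\,\big(\mathrm{err}(v)+\mathrm{err}(v')\big).$$
Hence $\mathrm{err}(v)\le\mathrm{err}(v')+2\sqrt2\rho/\lambda$. ∎
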